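\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Lip}{\mathsf{Lip}}
\newcommand{\sd}{\mathsf{sd}}
\newcommand{\COST}{\mathsf{COST}}
\newcommand{\ML}{\mathsf{ML}}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}

\title{Multilevel Look-ahead in Bayesian Optimization:\\
A Short Proof and a Missing Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the main theorem of Yang et al.\ (2024) on multilevel Monte Carlo for look-ahead Bayesian optimization. It asserts that a telescoping sum of sample maximizers reaches mean-squared error $O(\varepsilon^2)$ at cost $O(\varepsilon^{-2}|\log\varepsilon|^2)$. The assertion is false in the generality stated: on an explicit Gaussian process problem satisfying its hypotheses, this accuracy costs at least $c\,\varepsilon^{-2}|\log\varepsilon|^3$, whatever the sample sizes. We give a short proof of the theorem with the sharp exponent $3$, which also shows exactly when the original sample sizes suffice. We then recover the exponent $2$, from the same samples, by summing before maximizing. This requires a square-integrable Lipschitz constant, but dispenses with the original hypothesis on increments of maximizers. All proofs are elementary and self-contained.
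\end{abstract}

\section{Introduction}

Bayesian optimization (BO) decides where to evaluate a costly function by maximizing an acquisition function built from a Gaussian process (GP) model. A look-ahead acquisition function also accounts for the decision that will follow, and so contains a maximized expectation inside another expectation. For nested Monte Carlo, the general cost bound at mean-squared error (MSE) $\varepsilon^2$ is $O(\varepsilon^{-4})$. Yang, Zankin, Balandat, Scherer, Carlberg, Walton and Law \cite{yang} brought multilevel Monte Carlo (MLMC) to this problem. Their main result \cite[Theorem 2]{yang} states that a telescoping sum of sample maximizers lowers the cost to $O(\varepsilon^{-2}|\log\varepsilon|^2)$.

{\bf Our aim is a short and complete proof of this complexity theorem, in the strongest form in which it is true.}

We do not prove the statement as printed, because it has a counterexample. The increments of the maximizers are biased, as the authors of \cite{yang} point out themselves, and the biases can accumulate over the levels. The loss is a single logarithm, so the advantage over nested Monte Carlo stands. We know of no earlier correction or alternative proof.

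The MLMC complexity argument is due to Giles \cite{giles}, and \cite{gilesgoda} treats an inner maximum over finitely many decisions. Telescoping sums of optimizers appear in \cite{frikha} for stochastic approximation and in \cite{blanchet} for smooth convex programs. The sample average approximation (SAA) of nested problems is analysed in \cite{hu}. Optimizers of a multilevel sample average are studied in \cite{sinha} and, for several nestings, in \cite{sen}, through uniform deviation bounds. The result closest to our Theorem~\ref{thm:pooled} is \cite[Corollary 2]{yang}, which states the cost $O(\varepsilon^{-2}|\log\varepsilon|^3)$ for the same estimator.

Our upper bounds use known tools. Stability of maximizers under quadratic growth is classical \cite{bonnans} and is also used in \cite{yang}. Keeping a negative quadratic term inside a supremum is the offset idea of \cite{rakhlin,liang}. The replacement step in Lemma~\ref{lem:offset} is Maurer's proof of the vector contraction inequality \cite{maurer}, which extends an argument of Meir and Zhang \cite{meir}. We reproduce it in full.

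The findings are these:
\begin{itemize}
\item[(i)] The {\em maximizer of the multilevel sum} attains the cost $O(\varepsilon^{-2}|\log\varepsilon|^2)$, under a second moment condition and with no hypothesis on increments of maximizers (Theorem~\ref{thm:pooled}).
\item[(ii)] The {\em multilevel sum of maximizers}, which is the estimator of \cite[Theorem 2]{yang}, attains $O(\varepsilon^{-2}|\log\varepsilon|^3)$ under the hypotheses of that theorem. The original conclusion holds precisely when the accumulated bias is $O(\varepsilon)$ (Theorem~\ref{thm:main}).
\item[(iii)] No choice of sample sizes improves the exponent $3$ in general (Theorem~\ref{thm:sharp}).
\end{itemize}

Section~\ref{sec:BO} gives the intuition and the setting, and Section~\ref{sec:saa} the one fact about SAA that we need. The theorems are stated in Section~\ref{sec:mlmc}, and the counterexample is built in Section~\ref{sec:example}. The assumptions are listed in Appendix~\ref{app:ass} and the proofs are in Appendix~\ref{app:proofs}.

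\section{Bayesian Optimization}\label{sec:BO}

We write $\|\cdot\|$ for the Euclidean norm, $a_\pm=\max\{\pm a,0\}$, and $\Lip(h)$ for the least Lipschitz constant of $h$ on the compact design space $\calX\subset\mathbb R^d$. Constants $C$ may change between lines. They depend on the problem, but not on $\varepsilon$, the number of levels or the sample sizes.

\subsection{Overview of the intuition}

Spend $n$ samples on each of $L\approx|\log\varepsilon|$ independent levels, so that each level makes an error of size $n^{-1/2}$. Centred errors add up to $\sqrt{L/n}$, and accuracy $\varepsilon$ then costs $Ln=\varepsilon^{-2}L^2$. Errors that all lean the same way add up to $L/\sqrt n$, and the cost becomes $\varepsilon^{-2}L^3$.

Maximization turns centred errors into biased ones. For instance,
\begin{equation}\label{eq:phi}
\phi(a):=\argmax_{u\in\mathbb R}\Big\{au-\tfrac12\big(u^2+u_-^2\big)\Big\}=\frac{a+a_+}{2},
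\end{equation}
so a centred perturbation $a$ creates a bias of the same order as $\bbE|a|$. The order in which one sums and maximizes therefore matters.

\subsection{Construction}

Let $f(\cdot\,;\calD)$ be the GP posterior given data $\calD$, and put $\calD_1(x)=\calD\cup\{(x,f(x;\calD))\}$. Let $r_0$ and $r_1$ be the rewards of the two stages. As in \cite[Section 2.2.2 and Appendix A.1]{yang}, the two may differ, and each may depend on the data available at its stage. The two-step acquisition function is $\alpha(x)=\bbE[Y(x)]$, where
\[
Y(x)=r_0(f,x)+\max_{x_1\in\calX}\bbE_{f(\cdot;\calD_1(x))}[r_1(f,x_1)].
\]
With $M$ inner samples $f^j$ from $f(\cdot\,;\calD_1(x))$, the integrand and its error are
\[
Y_M(x)=r_0(f,x)+\max_{x_1\in\calX}\frac1M\sum_{j=1}^M r_1(f^j,x_1),
\qquad \Delta_M=Y_M-Y .
\]
Samples are generated from the posterior means and standard deviations by
\[
f(x)=\mu(x)+\sigma(x)\xi,\qquad f^j(x_1)=\mu(x_1;x)+\sigma(x_1;x)\eta^j,
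\]
with independent standard normal variables $\xi,\eta^1,\eta^2,\dots$ Thus $Y$ and $Y_M$ are random functions on $\calX$. Our upper bounds use only the stated assumptions on these functions, so they also cover the batch and three-step integrands of \cite{yang}.

\section{Sample Average Approximation}\label{sec:saa}

For independent copies $Y_M^i$ of $Y_M$, let
\[
\alpha_{N,M}=\frac1N\sum_{i=1}^N Y_M^i,\qquad
\alpha_{\infty,M}=\bbE Y_M=\alpha+\bbE\Delta_M .
\]
Let $z_{N,M}$, $z_{\infty,M}$ and $x^*$ be global maximizers of $\alpha_{N,M}$, $\alpha_{\infty,M}$ and $\alpha$, chosen measurably. In essence, Assumption~\ref{ass:1} says that $\alpha$ falls off at least quadratically near $x^*$. Assumption~\ref{ass:2} says that $\Delta_M$ and its slope are of size $M^{-1/2}$.

\begin{prop}\label{prop:stab}
Under Assumption~\ref{ass:1} there is $\kappa>0$ such that, for every $h:\calX\to\mathbb R$, each maximizer $z$ of $\alpha+h$ satisfies
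\begin{equation}\label{eq:stab}
\kappa\|z-x^*\|^2\le h(z)-h(x^*).
\end{equation}
If Assumption~\ref{ass:2} also holds, then $\|z_{\infty,M}-x^*\|^2\le C/M$.
\end{prop}

See Appendix~\ref{app:stab} for the proof.

\section{Multilevel Monte Carlo}\label{sec:mlmc}

Let $M_l=2^l$. At level $l\in\{0,\dots,L\}$ we draw $N_l$ independent copies of $Y_{M_l}$. For $l\ge1$ we compute $Y_{M_{l-1}}$ from the first half of the inner samples of each copy. Different levels are independent. For $N\le\infty$ put
\[
\Delta\alpha_{N,M_l}=\alpha_{N,M_l}-\alpha_{N,M_{l-1}},\qquad
\Delta z_{N,M_l}=z_{N,M_l}-z_{N,M_{l-1}},
\]
where terms with index $M_{-1}$ are zero. Write
\[
\COST=\sum_{l=0}^L N_lM_l,\qquad
\calE=\sum_{l=0}^L\frac1{N_lM_l}+\frac1{M_L}.
\]
Up to a constant factor, $\COST$ is the complexity measure of \cite{yang}.

We give every level the same budget. For $0<\varepsilon<1/2$ and $p\in\{1,2\}$, take
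\begin{equation}\label{eq:params}
L=\lceil 2\log_2(1/\varepsilon)\rceil,\qquad N_l=(L+1)^p\,2^{L-l}.
\end{equation}
Since $\varepsilon^{-2}\le2^L\le2\varepsilon^{-2}$, this gives
\begin{equation}\label{eq:budget}
\calE\le2\varepsilon^2,\qquad
\COST=(L+1)^{p+1}2^L=O(\varepsilon^{-2}|\log\varepsilon|^{p+1}).
\end{equation}
The case $p=1$ is, up to constant factors, the allocation in \cite[Theorem 2]{yang}.

\subsection{Two multilevel formulations of the maximizer}

The same samples yield two estimators, both introduced in \cite{yang}:
\[
x^*_{\ML}=\sum_{l=0}^L\Delta z_{N_l,M_l},
\qquad
\tilde x^*_{\ML}\in\argmax_{x\in\calX}\alpha_{\ML}(x),
\quad\text{where }\alpha_{\ML}=\sum_{l=0}^L\Delta\alpha_{N_l,M_l}.
\]
The main theorem of \cite{yang} concerns the first. It relies on Assumption~\ref{ass:3}, which postulates that a variance rate for $\Delta\alpha_{N,M_l}$ carries over to $\Delta z_{N,M_l}$. Its claim is that, under Assumptions~\ref{ass:1}--\ref{ass:3}, the allocation $p=1$ gives
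\begin{equation}\label{eq:claim}
\bbE\|x^*_{\ML}-x^*\|^2\le C\varepsilon^2
\quad\text{with}\quad \COST=O(\varepsilon^{-2}|\log\varepsilon|^2).
\end{equation}

\subsection{Maximizing the multilevel acquisition function}

The second estimator achieves the rate in \eqref{eq:claim} without Assumption~\ref{ass:3}.

\begin{theorem}[Maximizer of the Sum]\label{thm:pooled}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and let $\bbE[\Lip(Y_1)^2]<\infty$. Then, for all $L$ and $N_0,\dots,N_L$,
\[
\bbE\|\tilde x^*_{\ML}-x^*\|^2\le C\calE .
\]
In particular, \eqref{eq:params} with $p=1$ gives MSE $O(\varepsilon^2)$ at cost $O(\varepsilon^{-2}|\log\varepsilon|^2)$.
\end{theorem}

The proof is in Appendix~\ref{app:pooled}. The moment condition goes beyond Assumption~\ref{ass:1}, which asks only for an integrable Lipschitz constant. It is, however, already necessary for the gradient estimate of \cite[Theorem 1]{yang}, as the case $L=0$, $N_0=1$ of that estimate shows.

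\subsection{Main Result}

We turn to $x^*_{\ML}$, under the original hypotheses alone. Define the level errors and their accumulated bias by
\[
e_l=\Delta z_{N_l,M_l}-\Delta z_{\infty,M_l},\qquad b=\sum_{l=0}^L\bbE e_l .
\]

\begin{theorem}[Sum of the Maximizers]\label{thm:main}
Let Assumptions~\ref{ass:1}--\ref{ass:3} hold. Then, for all $L$ and $N_0,\dots,N_L$,
\begin{equation}\label{eq:main}
\bbE\|x^*_{\ML}-x^*-b\|^2\le C\calE,\qquad
\|b\|\le C\sum_{l=0}^L(N_lM_l)^{-1/2}.
\end{equation}
For the sample sizes \eqref{eq:params}, this has two consequences.
\begin{itemize}
\item[(a)] With $p=2$, the MSE is $O(\varepsilon^2)$ at cost $O(\varepsilon^{-2}|\log\varepsilon|^3)$.
\item[(b)] With $p=1$, the claim \eqref{eq:claim} holds if and only if $\|b\|=O(\varepsilon)$.
\end{itemize}
\end{theorem}

The proof, in Appendix~\ref{app:main}, combines a pointwise variance bound with Proposition~\ref{prop:stab}. It needs none of the uniform variance lemmas, Lagrange multipliers or quoted SAA results used in \cite{yang}. The next theorem shows that (a) is the best possible.

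\begin{theorem}[Sharpness]\label{thm:sharp}
The problem of Section~\ref{sec:example} satisfies Assumptions~\ref{ass:1}--\ref{ass:3}, and $\Lip(Y_1)$ is bounded. For this problem there is $c>0$ such that, for all small $\varepsilon$ and all $L$ and $N_0,\dots,N_L$,
\[
\bbE\|x^*_{\ML}-x^*\|^2\le\varepsilon^2
\quad\Longrightarrow\quad
\COST\ge c\,\varepsilon^{-2}|\log\varepsilon|^3 .
\]
Hence \eqref{eq:claim} fails for every allocation.
\end{theorem}

This is proved in Appendix~\ref{app:sharp}. The step that fails in \cite[Appendix G.5]{yang} is the inequality $\bbE\|\sum_l e_l\|^2\le C\sum_l\bbE\|e_l\|^2$ with $C$ independent of $L$. Its left side includes $\|b\|^2$, which can exceed the sum on the right by a factor of order $L$.

\begin{rem}\label{rem:beta}
The loss is confined to the borderline rate $\beta=1$. Suppose that $\bbE\|e_l\|^2\le C/(N_lM_l^\beta)$ with $\beta>1$, as observed numerically in \cite{yang} for antithetic increments. Take $L$ as in \eqref{eq:params} and $N_l=\lceil2^LM_l^{-(1+\beta)/2}\rceil$. Summing geometric series gives $\sum_l(\bbE\|e_l\|^2)^{1/2}=O(\varepsilon)$ and $\COST=O(\varepsilon^{-2})$. By Minkowski's inequality and Proposition~\ref{prop:stab}, the MSE of $x^*_{\ML}=z_{\infty,M_L}+\sum_le_l$ is then $O(\varepsilon^2)$.
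\end{rem}

\section{An Exactly Solvable Example}\label{sec:example}

Let $\calX=[-1,1]^2$ and $\calD=\emptyset$, and write $x=(u,v)$, $x_1=(u_1,v_1)$. The GP has kernel $e^{-\|x-x'\|^2}$ and mean $-\psi$, where
\[
\psi(x)=\tfrac12\big(u^2+u_-^2+v^2\big).
\]
The first reward is the observed value. The second is a bet on whether the next observation beats its posterior mean, with a stake that depends on the displacement from the previous design $x$:
\begin{gather*}
r_0(f,x)=f(x),\qquad
r_1(f,x_1)=w(x,x_1)\operatorname{sign}\big(f(x_1)-\mu(x_1;x)\big),\\
w(x,x_1)=u-u_1+(v-v_1)_+ .
\end{gather*}
Both $x$ and $\mu(\cdot\,;x)$ are functions of $\calD_1(x)$, just as the incumbent value is in expected improvement. The data also determine the stage, so $r_0$ and $r_1$ may be regarded as one reward.

We have $r_1(f^j,x_1)=w(x,x_1)\operatorname{sign}\eta^j$. Indeed $\sigma(x_1;x)>0$ when $x_1\ne x$, and both sides vanish when $x_1=x$. The inner expectation is therefore zero, and
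\[
Y=\xi-\psi,\qquad \alpha=-\psi,\qquad x^*=0 .
\]
Let $S_M=M^{-1}\sum_{j\le M}\operatorname{sign}\eta^j$, an average of $M$ fair signs. As $x_1$ varies, $w(x,x_1)$ has maximum $u+v+2$ and minimum $u-1$. Hence
\begin{equation}\label{eq:Delta}
\begin{aligned}
\Delta_M(x)&=(u+v+2)(S_M)_++(1-u)(S_M)_-\\
&=uS_M+v(S_M)_++(S_M)_++|S_M| .
\end{aligned}
\end{equation}
Every sample objective is thus $-\psi$ plus an affine function with slopes in $[-1,1]$. Its unconstrained maximizer lies in $\calX$, and \eqref{eq:phi} gives
\begin{equation}\label{eq:z}
z_{N,M}=\bigg(\phi\Big(\frac1N\sum_{i=1}^NS_M^i\Big),\ \frac1N\sum_{i=1}^N(S_M^i)_+\bigg),
\qquad z_{\infty,M}=(0,m_M),
\end{equation}
where $m_n=\bbE(S_n)_+$. The argument of $\phi$ is distributed as $S_{NM}$, so
\begin{equation}\label{eq:Ez}
\bbE z_{N,M}=\big(\tfrac12m_{NM},\ m_M\big).
\end{equation}
The second coordinate forces the use of many levels. In the first, every level $l\ge1$ adds a negative bias.

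\begin{rem}
Here $x^*$ is an interior point and $\nabla\alpha$ is Lipschitz, but $\alpha$ is not twice differentiable. More smoothness of $\alpha$ would not by itself rescue \eqref{eq:claim}. Take $\calX=[0,1]^2$ and $\psi(x)=\|x\|^2/2$ instead. Then $\Delta_M(x)=(u+v)(S_M)_++(1-u)(S_M)_-$, and \eqref{eq:z} holds with $\phi(a)=a_+$. The proof of Theorem~\ref{thm:sharp} changes only in its constants.
\end{rem}

\section{Future Directions}

The reward in our example was chosen so that every maximizer is explicit. Whether \eqref{eq:claim} holds for expected improvement with the usual kernels remains open. Under Assumptions~\ref{ass:1}--\ref{ass:3}, Theorem~\ref{thm:main}(b) reduces that question to an estimate of $b$. Also, as in \cite{yang}, our cost counts samples and takes global maximization for granted. The experiments in \cite{yang} found $\tilde x^*_{\ML}$ slower to compute than $x^*_{\ML}$, so a comparison that includes the work of the optimizer would be useful.

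\appendix

\section{Assumptions and discussion}\label{app:ass}

These are Assumptions 1--3 of \cite{yang} in our notation. The conventions that we have made explicit are listed afterwards.

\begin{ass}\label{ass:1}{\ }
\begin{enumerate}
\item $\calX$ is compact and $\alpha$ has a unique maximizer $x^*$. For some $K>0$ and some open $V\ni x^*$, we have $\alpha(x)\le\alpha(x^*)-K\|x-x^*\|^2$ on $\calX\cap V$.
\item $\alpha$ is $C^1$ near $x^*$. The variable $Y(x)$ is square integrable for all $x$, and so is $\nabla Y(x)$ for $x$ near $x^*$.
\item $Y$ and $\nabla Y$ are Lipschitz, with an integrable random constant.
\item $V_0:=\sup_x\Var(Y_1(x))$ is finite.
\end{enumerate}
\end{ass}

\begin{ass}\label{ass:2}
For all $M\ge1$,
\begin{align*}
\sup_x|\bbE\Delta_M(x)|&\le CM^{-1/2},&
\bbE\sup_x|\Delta_M(x)-\bbE\Delta_M(x)|^2&\le C/M,\\
\Lip(\bbE\Delta_M)&\le CM^{-1/2},&
\bbE\big[\Lip(\Delta_M-\bbE\Delta_M)^2\big]&\le C/M .
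\end{align*}
\end{ass}

\begin{ass}\label{ass:3}
Let $\beta>0$. If $\Var(\Delta\alpha_{N,M_l}(x))\le C/(NM_l^\beta)$ for all $x\in\calX$, $N\ge1$ and $l\ge0$, then, for all such $N$ and $l$,
\[
\bbE\|\Delta z_{N,M_l}-\Delta z_{\infty,M_l}\|^2\le C/(NM_l^\beta).
\]
\end{ass}

In \cite{yang}, uniqueness is a hypothesis of Proposition 1 and is implicit in the notation $x^*$. The level-$0$ variance $V_0$ enters the sample sizes there as a finite constant. The moment and Lipschitz conditions are written there for $\alpha$, with a constant depending on $\xi$, and we read them as conditions on the integrand $Y$.

The second line of Assumption~\ref{ass:2} is written in \cite{yang} with suprema of gradients, which are then used through the mean value theorem. On a convex domain the gradient form gives ours by integration along segments. On other domains we take the Lipschitz form as the meaning. The counterexample satisfies both forms.

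From Assumption~\ref{ass:1}, our upper bounds use only items 1 and 4 and the continuity of $\alpha$, which follows from item 3.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:stab}}\label{app:stab}

\begin{proof}
For $x\ne x^*$, consider the ratio $(\alpha(x^*)-\alpha(x))/\|x-x^*\|^2$. It is at least $K$ in $V$, and it is continuous and positive on the compact set $\calX\setminus V$. So it is at least some $\kappa>0$ everywhere. If $z$ maximizes $\alpha+h$, then
\[
\kappa\|z-x^*\|^2\le\alpha(x^*)-\alpha(z)\le h(z)-h(x^*).
\]
In particular $\|z-x^*\|\le\Lip(h)/\kappa$. The last claim is the case $h=\bbE\Delta_M$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pooled}}\label{app:pooled}

The following lemma compares centred Lipschitz noise with linear noise.

\begin{lem}\label{lem:offset}
Let $h_1,\dots,h_n$ be independent random Lipschitz functions on $\calX$ with $\bbE h_k(x)=0$ for all $x$, and let $H=\sum_kh_k$. For every $\lambda>0$,
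\[
\bbE\sup_{x\in\calX}\big\{H(x)-H(x^*)-\lambda\|x-x^*\|^2\big\}
\le\frac{\pi d}{2\lambda}\sum_{k=1}^n\bbE\big[\Lip(h_k)^2\big].
\]
\end{lem}

\begin{proof}
We may assume that the right side is finite, that $x^*=0$, and that $h_k(0)=0$. Let $(h_k')$ be an independent copy of $(h_k)$, and put $g_k=h_k-h_k'$ and $\Lambda_k=\Lip(g_k)$. Let $s_k$ be fair signs and $G_k\sim N(0,\frac\pi2I_d)$, independent of each other and of everything else. Note that $\bbE|\langle G_k,y\rangle|=\|y\|$. By Jensen's inequality and the symmetry of each $g_k$, the left side is at most
\begin{equation}\label{eq:sym}
\bbE\sup_x\Big\{\sum_ks_kg_k(x)-\lambda\|x\|^2\Big\}.
\end{equation}
Condition on the $g_k$. For any bounded function $F$ on $\calX$,
\begin{align*}
2\,\bbE_{s_k}\sup_x\{F(x)+s_kg_k(x)\}
&=\sup_{x,y}\{F(x)+F(y)+g_k(x)-g_k(y)\}\\
&\le\bbE_{G_k}\sup_{x,y}\{F(x)+F(y)+\Lambda_k|\langle G_k,x-y\rangle|\}\\
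&=2\,\bbE_{G_k}\sup_x\{F(x)+\Lambda_k\langle G_k,x\rangle\}.
\end{align*}
In the last step, the absolute value can be dropped because $x$ and $y$ are interchangeable, and $-G_k$ has the law of $G_k$.

Apply this for $k=1,\dots,n$ in turn, each time conditioning on the other terms and taking their sum as $F$. With $W=\sum_k\Lambda_kG_k$, we find that \eqref{eq:sym} is at most
\[
\bbE\sup_{x\in\mathbb R^d}\{\langle W,x\rangle-\lambda\|x\|^2\}
=\frac{\bbE\|W\|^2}{4\lambda}
=\frac{\pi d}{8\lambda}\sum_k\bbE\Lambda_k^2 .
\]
Finally, $\bbE\Lambda_k^2\le4\,\bbE[\Lip(h_k)^2]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pooled}]
The means of the increments telescope, so
\[
\alpha_{\ML}=\alpha+\bbE\Delta_{M_L}+H,
\]
where $H$ is a sum of independent centred functions. Level $l$ contributes $N_l$ copies of $(D_l-\bbE D_l)/N_l$, with $D_0=Y_1$ and $D_l=\Delta_{M_l}-\Delta_{M_{l-1}}$ for $l\ge1$. The hypotheses give $\bbE[\Lip(D_l-\bbE D_l)^2]\le C/M_l$.

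Put $\rho=\|\tilde x^*_{\ML}-x^*\|$ and $B=\Lip(\bbE\Delta_{M_L})$. By \eqref{eq:stab},
\[
\kappa\rho^2\le B\rho+H(\tilde x^*_{\ML})-H(x^*).
\]
Since $B\rho\le B^2/\kappa+\kappa\rho^2/4$, it follows that
\[
\frac\kappa2\rho^2\le\frac{B^2}\kappa+\sup_x\Big\{H(x)-H(x^*)-\frac\kappa4\|x-x^*\|^2\Big\}.
\]
Here $B^2\le C/M_L$. By Lemma~\ref{lem:offset}, the supremum has expectation at most $C\sum_l1/(N_lM_l)$. Thus $\bbE\rho^2\le C\calE$, and \eqref{eq:budget} gives the complexity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
For $l\ge1$, the variable $\Delta\alpha_{N,M_l}(x)$ is an average of $N$ independent copies of $\Delta_{M_l}(x)-\Delta_{M_{l-1}}(x)$. By Assumption~\ref{ass:2} its variance is at most $C/(NM_l)$. For $l=0$ the variance is at most $V_0/N$. Assumption~\ref{ass:3} with $\beta=1$ now gives
\[
\|\bbE e_l\|^2+\bbE\|e_l-\bbE e_l\|^2=\bbE\|e_l\|^2\le\frac{C}{N_lM_l},
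\]
and the bound on $\|b\|$ follows from the triangle inequality. By telescoping, $x^*_{\ML}=z_{\infty,M_L}+\sum_le_l$. Independence of the levels and Proposition~\ref{prop:stab} then give
\[
\bbE\|x^*_{\ML}-x^*-b\|^2
=\|z_{\infty,M_L}-x^*\|^2+\sum_{l=0}^L\bbE\|e_l-\bbE e_l\|^2\le C\calE .
\]
This proves \eqref{eq:main}. Under \eqref{eq:params}, the root-mean-squared error therefore differs from $\|b\|$ by at most $C\varepsilon$, which is (b). For $p=2$ we have $\sum_l(N_lM_l)^{-1/2}=2^{-L/2}\le\varepsilon$, which gives (a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{proof}
We use $\bbE S_n^2=1/n$ and the central limit theorem $\sqrt nS_n\Rightarrow Z\sim N(0,1)$. Because $\bbE(\sqrt nS_n)^4\le3$, the mean and variance of any Lipschitz function of $\sqrt nS_n$ converge as well.

\medskip\noindent
{\bf Assumptions~\ref{ass:1} and~\ref{ass:2}.}
We have $Y=\xi-\psi$, where $\psi(x)\ge\|x\|^2/2$, $\psi(0)=0$, and $\nabla\psi(x)=(u-u_-,v)$ is Lipschitz. By \eqref{eq:Delta}, $\Delta_M$ is affine, with $|\Delta_M|\le4|S_M|$ on $\calX$ and $\|\nabla\Delta_M\|\le\sqrt2\,|S_M|$. Both assumptions follow, and $\Lip(Y_1)$ is bounded.

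\medskip\noindent
{\bf Assumption~\ref{ass:3}.}
Since $|\phi(a)|\le|a|$, formula \eqref{eq:z} gives
\[
\bbE\|z_{N,M}-z_{\infty,M}\|^2\le\bbE S_{NM}^2+\frac{\Var((S_M)_+)}N\le\frac2{NM}.
\]
By the triangle inequality, the conclusion of Assumption~\ref{ass:3} holds for every $\beta\le1$.

For $\beta>1$ its premise fails, and does so at every $x$. Write $\sd$ for standard deviation. By \eqref{eq:Delta},
\[
\sqrt M\,\sd(\Delta_M(x))\to\tau(x):=\sd\big((u+v+2)Z_++(1-u)Z_-\big).
\]
The two coefficients sum to $v+3>0$, so $\tau(x)>0$. Hence, as $l\to\infty$,
\begin{align*}
\sqrt N\,\sd(\Delta\alpha_{N,M_l}(x))
&\ge\sd(\Delta_{M_{l-1}}(x))-\sd(\Delta_{M_l}(x))\\
&=(\sqrt2-1+o(1))\,\tau(x)\,M_l^{-1/2}.
\end{align*}

\medskip\noindent
{\bf The sequence $m_n$.}
Write $S_{2n}=(S_n+S_n')/2$ with independent halves. Then $(S_{2n})_+\le((S_n)_++(S_n')_+)/2$. The inequality is strict on the event $S_n>0>S_n'$, which has positive probability, so $m_n>m_{2n}$. Moreover $\sqrt n\,(m_n-m_{2n})\to(1-2^{-1/2})\,\bbE Z_+>0$. Thus there is $c_0>0$ with
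\begin{equation}\label{eq:m}
c_0n^{-1/2}\le m_n-m_{2n}\le m_n\le n^{-1/2}\qquad\text{for all }n\ge1 .
\end{equation}

\medskip\noindent
{\bf The lower bound.}
Put $n_l=N_lM_l$. By \eqref{eq:Ez},
\begin{equation}\label{eq:mean}
\bbE x^*_{\ML}=\bigg(\frac12m_{N_0}-\frac12\sum_{l=1}^L\big(m_{n_l/2}-m_{n_l}\big),\ \ m_{M_L}\bigg).
\end{equation}
Suppose the MSE is at most $\varepsilon^2$. Since $x^*=0$, each coordinate of $x^*_{\ML}$ has mean at most $\varepsilon$ in absolute value and variance at most $\varepsilon^2$.

The second coordinate of \eqref{eq:mean}, together with \eqref{eq:m}, gives $c_02^{-L/2}\le\varepsilon$. So $L\ge\log_2(1/\varepsilon)$ once $\varepsilon\le c_0^2$.

The levels are independent, and level $0$ contributes $1/(4N_0)$ to the variance of the second coordinate. So $m_{N_0}\le N_0^{-1/2}\le2\varepsilon$. The first coordinate of \eqref{eq:mean} now gives
\[
c_0\sum_{l=1}^Ln_l^{-1/2}\le\sum_{l=1}^L\big(m_{n_l/2}-m_{n_l}\big)\le m_{N_0}+2\varepsilon\le4\varepsilon .
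\]
Finally, H\"older's inequality applied to $L=\sum_{l=1}^Ln_l^{1/3}n_l^{-1/3}$ yields
\[
L^3\le\Big(\sum_{l=1}^Ln_l\Big)\Big(\sum_{l=1}^Ln_l^{-1/2}\Big)^2
\le\frac{16\,\varepsilon^2}{c_0^2}\,\COST .
\]
Therefore $\COST\ge(c_0^2/16)\,\varepsilon^{-2}\big(\log_2(1/\varepsilon)\big)^3$. Replacing $\varepsilon$ by $\sqrt C\,\varepsilon$ rules out \eqref{eq:claim} for any constant $C$.
\end{proof}

\end{document}
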